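# Concave programming and the complexity of finding a DH-point

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a feasible point of a program with piecewise linear concave objective and constraints over a box, we ask for an extreme point, a DH-point or a corner (locally extreme point) of the feasible set that is no worse. All three are NP-hard to find. If the affine pieces are in general position but may be shared between constraints, the first two remain NP-hard and finding a corner is PLS-complete. If in addition no piece is shared, extreme points remain NP-hard, while a point that is both a corner and a DH-point is obtained by solving a problem in CLS = PPAD ∩ PLS. In Du–Hwang's minimax problem with concave quadratic functions, it is NP-hard to pass from an optimal solution to an optimal DH-point.

**Keywords** DH-point · General concave programming · Reverse convex constraints · Purification · Degeneracy · PLS · PPAD

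**AMS Subject Classification** 90C26 · 90C47 · 90C60 · 68Q17

## 1 Introduction

In their work on the Gilbert–Pollak conjecture, Du and Hwang [4] used a property of the problem

$$\min\{\max_{i=1,\dots,m} g_i(x)\mid x\in C\},\tag{1}$$

where $C$ is a polytope and the $g_i$ are continuous and concave. Some optimal solution is a *DH-point*: no point of $C$ has all its active inequalities and all its maximizing functions, and at least one more of either kind. Tuy [16] derived this from two facts about programs with a concave objective and finitely many reverse convex constraints. The optimum is attained at an extreme point of the feasible set, and every extreme point is a DH-point.

For affine data these results say that a linear program has an optimal vertex. That fact has an algorithmic counterpart, *purification*: from any feasible point, a vertex that is no worse can be reached in polynomial time (see [12] for a primal-dual version). We ask whether the results of Du–Hwang and Tuy have such a counterpart. The question is separate from global optimization, since the given point may already be optimal. It does not seem to have been studied.

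We treat constraints that are minima of explicitly listed rational affine functions, called *pieces*. The data are *simple* if pieces with a common zero have linearly independent gradients. They are *generic* if, in addition, no piece belongs to two constraints. A *corner* is a feasible point that is not the midpoint of a nondegenerate feasible segment. The results are as follows.

| Point sought | Arbitrary data | Simple data | Generic data |
|---|---|---|---|
| Extreme point | NP-hard | NP-hard | NP-hard |
| DH-point | NP-hard | NP-hard | reduces to a problem in CLS |
| Corner | NP-hard | PLS-complete | in CLS |

Here PLS is the class of polynomial local search problems [8], PPAD is the class of problems reducible to finding an approximate Brouwer fixed point [14], and CLS = PPAD ∩ PLS [6]. No problem in these classes is NP-hard unless NP = coNP [13], and PLS is not expected to be contained in PPAD. For the two CLS entries we prove only the upper bound.

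So degeneracy, which in linear programming is removed by perturbation, here changes the complexity. The main steps are Theorems 3 and 4. The first shows that local search is as hard as finding a corner can be for simple data, and conversely. The second replaces the usual existence proof, by minimization, with a fixed point argument.

The closest earlier work is that of Hillestad and Jacobsen [7] on basic solutions of reverse convex programs. Ueing [17] and Bunin [2] find optimal ones by enumerating convex subproblems, and Sect. 5 uses these subproblems in another way. Complexity results are known for stationarity. Finding an approximate first-order stationary point of a smooth function is CLS-complete [6], the second-order problem is PLS-complete [9], and testing stationarity of a piecewise affine function is NP-hard or coNP-hard, depending on the notion [10]. Those results concern a given objective, whereas all lower bounds in the table hold with the objective zero. For a topological derivation of linear programming duality, see [1].

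Section 2 contains the definitions and two lemmas. The NP-hardness results are proved in Sect. 3, simple data are treated in Sect. 4, and generic data in Sect. 5.

## 2 Purification in general concave programming

Consider the problem

$$\min\{f(x)\mid x\in K\},\qquad K=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{GCP}$$

where

$$g_i=\min_{r\in R_i}\ell_r,\qquad \ell_r(x)=\langle a^r,x\rangle-b_r,\qquad R_i\subset\{1,\dots,N\}.$$

All data are rational, and the first $2n$ constraints are the bounds of a box $C$. A rational point $x^0\in K$ is given, and we seek a point of prescribed type with $f(x)\le f(x^0)$. If $f$ is a minimum of affine functions, it may be replaced by one that attains the minimum at $x^0$. So we take $f(x)=\langle c,x\rangle$.

Let $I(x)=\{i\mid g_i(x)=0\}$. A point $x\in K$ is called

- an *extreme point* if it does not lie strictly between two distinct points of $K$;
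- a *DH-point* if there is no $x'\in K$ with $I(x)\subsetneq I(x')$;
- a *corner* if it is not the midpoint of a nondegenerate segment contained in $K$.

Since the bounds are counted among the constraints, the first two definitions agree with those of [16]. An extreme point is clearly a corner, and it is a DH-point by [16, Theorem 2].

A *selection* $\rho$ chooses a piece $\rho(i)\in R_i$ for each $i$. The set $K$ is the union of the polytopes $P_\rho=\{x\mid \ell_{\rho(i)}(x)\le0\ \forall i\}$. Order points lexicographically by $(f(x),x_1,\dots,x_n)$. The least point of a nonempty $P_\rho$ is a vertex and can be found by linear programming. The least point of $K$ is an extreme point and can be found in polynomial time with an NP oracle. Thus points of all three types exist, and they are easy to find if P = NP.

A piece $r$ is *critical* at $x$ if, for some $i$ with $r\in R_i$, we have $\ell_r(x)=0$ while all other pieces of $R_i$ are positive at $x$.

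**Lemma 1** *Suppose the pieces vanishing at $x\in K$ have linearly independent gradients. If $n$ pieces are critical, then $x$ is a corner. Otherwise $x$ is not a corner, and one can find in polynomial time a selection $\rho$ such that $x$ belongs to $P_\rho$ but is not a vertex of it.*

*Proof* A critical piece is nonpositive on $K$ near $x$, so it vanishes along every segment in $K$ with midpoint $x$. This proves the first assertion.

Suppose fewer than $n$ pieces are critical. At most $n$ pieces vanish at $x$. If exactly $n$ do, fix a noncritical one, $r_0$. Every constraint has a piece that is nonpositive at $x$ and, in the latter case, different from $r_0$. Select such pieces. Fewer than $n$ distinct selected pieces vanish at $x$, so $x$ is not a vertex of $P_\rho$. □

The next lemma is a form of the classical perturbation of Charnes [3].

**Lemma 2** *Let $\ell_0,\dots,\ell_N$ have integer coefficients, and let $\Delta\ge1$ bound the absolute values of all minors of the matrix with rows $(a^r,b_r)$. Let $0<\varepsilon\le 1/(4(n+1)\Delta^2)$ and $\delta=\varepsilon^{N+1}$. Suppose that $Z\subset\{1,\dots,N\}$ and*

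$$|\ell_r(x)-\varepsilon^r|\le\delta\quad\forall r\in Z.$$

*Then the vectors $a^r$, $r\in Z$, are linearly independent. If $|Z|=n$ and $x^*$ is the common zero of the $\ell_r$, $r\in Z$, then for $s=0,\dots,N$*

$$\ell_s(x)\le\varepsilon\ \Rightarrow\ \ell_s(x^*)\le0,\qquad \ell_s(x)\ge0\ \Rightarrow\ \ell_s(x^*)\ge0.$$

*Proof* A minimal dependent subset of $Z$ has at most $n+1$ elements. It gives a relation $\sum\lambda_ra^r=0$ with integers $1\le|\lambda_r|\le\Delta$. Then $\sum\lambda_r\ell_r(x)=-\sum\lambda_rb_r$ is an integer. If $k$ is the least index involved, this integer differs from $\lambda_k\varepsilon^k$ by at most $(2n+1)\Delta\varepsilon^{k+1}<\varepsilon^k$. So it is nonzero and smaller than $1$ in absolute value, which is impossible.

Let $|Z|=n$. By Cramer's rule, $a^s=\sum_{r\in Z}\mu_ra^r$ with $|\mu_r|\le\Delta$. Hence $|\ell_s(x)-\ell_s(x^*)|\le2n\Delta\varepsilon$. Also, $\ell_s(x^*)$ is either zero or at least $1/\Delta$ in absolute value. Both implications follow from $(2n+1)\Delta\varepsilon<1/\Delta$. □

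By clearing denominators and replacing $\ell_r$ with $\ell_r-\varepsilon^r$, we obtain:

**Corollary 1** *Given a rational $\varepsilon_0>0$, one can in polynomial time relax each piece, by subtracting a constant in $(0,\varepsilon_0]$, so that the data become simple. If the sets $R_i$ are disjoint, they become generic.*

**Remark 1** The restriction to finitely many constraints is needed even for existence, although [16, Theorem 3] states otherwise. Minimize $x$ over $[-1,2]$ subject to $g(x,y)\le0$ for all $y\in[-1,1]$, where

$$g(x,y)=y(x-y)(1-x)\quad(y\ge0),\qquad g(x,y)=y(x-y)\quad(y\le0).$$

This function is continuous, and concave in $x$. The feasible set is $\{0\}\cup[1,2]$. The unique optimum $0$ has active set $\{0\}$, while the point $1$ has active set $[0,1]$. Both are interior points of $[-1,2]$, so no optimal solution is a DH-point.

## 3 Extreme point and DH-point: NP-hardness

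Take an instance of 3SAT, with three literals in each clause, and number the occurrences of literals $1,\dots,p$. A *certificate* is a set of occurrences that meets every clause and contains no contradictory pair. The formula is satisfiable if and only if a certificate exists. Throughout this section, $\sigma$ and $\sigma'$ range over $\{1,-1\}$.

**Theorem 1** *Even when $f\equiv0$ and a feasible point is given, it is NP-hard to find*

(a) *an extreme point, for generic data;*

(b) *a DH-point, for simple data;*

(c) *a corner, for arbitrary data.*

*Proof* For (a) and (b), consider $z=(z_0,\dots,z_p)\in[-3,3]^{p+1}$ subject to

$$\min\{\sigma z_j-1,\ 2-z_0,\ 2+z_0\}\le0,\qquad j=0,\dots,p,\tag{2}$$

$$\min\{\sigma z_0-\tfrac32,\ 3-\max_{j\in\Gamma}|z_j|\}\le0,\qquad \Gamma\text{ a clause},\tag{3}$$

$$\sigma z_j+\sigma'z_k-\tfrac{11}2\le0,\qquad j,k\text{ contradictory}.\tag{4}$$

For (a), give every constraint its own copies of its pieces. For (b), do the same, except that the two pieces $2\pm z_0$ are common to all constraints (2). Apply Corollary 1 with $\varepsilon_0=0.1$, and let $K$ be the resulting feasible set. It contains the origin.

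If $z\in K$ and $|z_0|\ge1.9$, then (3) and (4) show that $\{j\ge1\mid |z_j|\ge2.9\}$ is a certificate. If $z\in K$ and $|z_0|<1.9$, then $z$ lies in the box $Q$ defined by the relaxed inequalities $\sigma z_j\le1$. Moreover $Q\subset K$. It therefore suffices to prove that, when a certificate $A$ exists, no $z\in Q$ is of the type sought.

Choose signs $\sigma_j$ with $\sigma_jz_j\ge0$, and define $\hat z$ as follows. For $j\in A$, let $\hat z_j$ be the relaxed bound of $C$ with sign $\sigma_j$. For the other $j\ge1$, let $\hat z_j=2\sigma_j$. Let $\hat z_0=\sigma_0t$, where $t\in[1.9,2)$ is the least number that makes all relaxed copies of $2-\sigma_0z_0$ nonpositive. Then $\hat z\in K$.

Since $\sigma_j(\hat z_j-z_j)>0$ for all $j$, the point $z-\tau(\hat z-z)$ lies in $Q$ for small $\tau>0$. So $z$ is not extreme, which proves (a).

In case (b), only the constraints (2) with $\sigma=\sigma_j$ can be active at $z$. All of them are active at $\hat z$, through the common piece, and so is a bound of $C$. Hence $z$ is not a DH-point.

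For (c), use one coordinate $z_j$ for each Boolean variable and one more coordinate $z_0$, all in $[-1,1]$. Impose $\sigma z_j-|z_0|\le0$ and $\sigma z_0-|z_j|\le0$. For each clause, write its three literals as $e_jz_j$ with $e_j=\pm1$, and impose

$$\min_j(z_0-e_jz_j)\le0,\qquad\min_j(e_jz_j-z_0)\le0.$$

The feasible set consists of the origin and the segments $\{t(1,s)\mid |t|\le1\}$, where $s$ runs over the satisfying $\pm1$ assignments. If the formula is satisfiable, the origin is not a corner, so every corner reveals such an $s$. □

For DH-points the difficulty does not come from nonsmoothness.

**Theorem 2** *Given an optimal solution of problem (1), it is NP-hard to find an optimal DH-point, even when $C$ is a cube and the $g_i$ are separable concave polynomials of degree at most two.*

*Proof* On the cube $[-3,3]^{p+2}$, with variables $y,z_0,\dots,z_p$, take the functions $\pm y$ together with

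$$(\sigma z_0-1)(3-\sigma z_0),\qquad(\sigma z_j-2)(3-\sigma z_j)+\tfrac13(9-z_0^2)\quad(j\ge1),\tag{5}$$

$$17-\sum_{j\in\Gamma}z_j^2-9(3-\sigma z_0),\qquad\sigma z_j+\sigma'z_k-5.\tag{6}$$

In (6), $\Gamma$ runs over the clauses and $j,k$ over the contradictory pairs. The optimal value is $0$, and the origin is optimal. At any optimal point, $y=0$ and either $|z_0|=3$ or $|z_0|\le1$.

If $|z_0|=3$, then (5) gives $|z_j|\le2$ or $|z_j|=3$ for each $j$. By (6), the set $\{j\ge1\mid|z_j|=3\}$ is a certificate.

If $|z_0|\le1$, then (5) gives $|z_j|<1$ for $j\ge1$. The point is interior to the cube, the functions (6) are negative, and a function in (5) can vanish only if $\sigma z_j>0$ for its index $j$. Suppose a certificate $A$ exists, and choose $\sigma_j$ with $\sigma_jz_j\ge0$. Put $\hat z_j=3\sigma_j$ for $j\in A\cup\{0\}$ and $\hat z_j=2\sigma_j$ otherwise. Then $(0,\hat z)$ is optimal and lies on the boundary of the cube. The functions $\pm y$ and all functions (5) with $\sigma=\sigma_j$ vanish there. So $(0,z)$ is not a DH-point.

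Thus, for a satisfiable formula, every optimal DH-point yields a certificate. □

## 4 Corners: the case of simple data

To make the search problem total, we also accept as an answer a point at which the vanishing pieces have dependent gradients. The hard instances below have no such point.

We use the theorem of Schäffer and Yannakakis [15] that the following problem is PLS-complete: given a graph with positive integer edge weights, find a bipartition whose cut weight cannot be increased by moving one vertex.

**Theorem 3** *For simple data, finding a corner no worse than a given feasible point is PLS-complete. It is PLS-hard already for $f\equiv0$.*

*Proof* If $x$ is not a corner, Lemma 1 provides a polytope $P_\rho$ whose least point strictly precedes $x$. Take this point as the neighbour of $x$. All points so obtained have polynomial size, so their order can be represented by an integer cost of polynomial length. Hence the problem is in PLS.

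For hardness we use two blocks of variables. One block stores a bipartition, while the other ranges over a simplex. Every vertex of this simplex stores a better bipartition, and there the blocks can exchange roles.

*Coding.* Let the graph have vertices $1,\dots,p$ and edge weights $w_e$, with sum $W\ge1$. Code a bipartition by a word in $\{0,1\}^q$, having one bit $y_v$ for the side of each vertex and one bit $y_e$ for each edge, equal to $1$ when $e$ is cut. For $y\in\mathbb R^q$ put

$$L(y)=3+4\sum_ew_ey_e,\qquad G_v(y)=\sum_{e\ni v}w_e(1-2y_e).$$

Let $y^{(v)}$ be obtained by replacing $y_k$ with $1-y_k$ for $k=v$ and for all edges $k$ containing $v$. For a code word $\bar y$, the integer $G_v(\bar y)$ is the gain from moving $v$. If $\bar y$ is not locally optimal, let $\bar y^+=\bar y^{(v)}$ for the first $v$ with $G_v(\bar y)\ge1$. Then $L(\bar y^+)\ge L(\bar y)+4$.

A block is a point of the space

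$$X=\Big\{(x_{hk})_{h=1,2;\ k=0,\dots,q}\ \Big|\ \sum x_{hk}=0\Big\}\cong\mathbb R^{2q+1}.$$

Its half $h$ carries the vector $y^h(x)=(x_{hk}-x_{h0})_{k=1,\dots,q}$.

*The constraints.* Let $\gamma=1/(20W)$. For $(x,x')\in X\times X$ and $y=y^h(x)$, let $E_h(x,x')$ be the following system.

1. For each $k$: $-\gamma\le y_k\le1+\gamma$, and either $y_k\le\gamma$ or $y_k\ge1-\gamma$.
2. For each edge $e=\{v,v'\}$: the sum of $y_v,y_{v'},y_e$ is at most $5/2$, and each of them is at most $1/2$ plus the sum of the other two.
3. All coordinates of $x$ and of $x'$ are at least $-L(y)$.
4. For each vertex $v$, each $j=1,2$ and each $k=1,\dots,q$, at least one of the following holds:
$$G_v(y)\le\tfrac12;\qquad G_{v'}(y)\ge\tfrac12\ \text{ for some }v'<v;\qquad y^{(v)}_k\le\tfrac12;\qquad x'_{jk}\ge1-L(y).$$

Each condition is a disjunction of linear inequalities, hence a constraint of the form allowed in (GCP). Consider the union of the solution sets of the four systems

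$$E_1(x,x'),\quad E_2(x,x'),\quad E_1(x',x),\quad E_2(x',x).$$

By distributivity it is described by polynomially many constraints: for every choice of one constraint from each system, take the minimum of all their pieces. Add the bounds $\pm(2q+2)(4W+4)$ on the coordinates, and apply Corollary 1 with $\varepsilon_0=\gamma/2$.

A piece receives the same relaxation wherever it is shared. So the resulting set $K$ is the union of the solution sets of the four relaxed systems. The data are simple and the origin is feasible. By condition 3 and the definition of $X$, the bounds are never active.

*Decoding.* Let $(x,x')$ be a corner of $K$. The argument is the same for all four systems, so suppose it satisfies the relaxed $E_h(x,x')$, and put $y=y^h(x)$. By condition 1, $y$ is within $2\gamma$ of a binary word $\bar y$ in each coordinate. By condition 2, $\bar y$ is a code word. Furthermore,

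$$|G_v(y)-G_v(\bar y)|\le\tfrac15,\qquad|L(y)-L(\bar y)|\le\tfrac25.$$

We claim that $\bar y$ is locally optimal.

Suppose it is not. With $x$ fixed, conditions 3 and 4 on the second block reduce to

$$x'_{jk}\ge\bar y^+_k-L(y)-\varepsilon_{jk},\qquad j=1,2,\quad k=0,\dots,q,\tag{7}$$

where $\bar y^+_0=0$ and $0<\varepsilon_{jk}\le\gamma/2$. The right-hand sides are negative, so (7) defines a full-dimensional simplex $S$ in $X$. Since $\{x\}\times S\subset K$, the point $x'$ is a vertex of $S$. Thus all but one of the inequalities (7) are equalities.

Choose a half $j$ in which all are equalities, and put $y'=y^j(x')$. Then $y'$ is within $\gamma/2$ of $\bar y^+$. Consequently conditions 1 and 2 of $E_j(x',x)$ hold strictly, and

$$L(y')\ge L(\bar y^+)-\tfrac1{10}\ge L(y)+3.$$

All coordinates of $x$ and $x'$ are at least $-L(y)-\gamma/2$, which exceeds $1-L(y')$. So conditions 3 and 4 of $E_j(x',x)$ also hold strictly. Hence $(x,x')$ is an interior point of $K$, a contradiction.

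Every corner therefore yields a locally optimal cut. □

## 5 Corners and DH-points: the generic case

Following the terminology of [7], call $x\in K$ a *basic point* if there are $n$ distinct active constraints, and a vanishing piece of each, such that the gradients of these pieces are linearly independent. An answer to the search problem includes the pieces.

We use the following form of Brouwer's theorem [5, 14]. Suppose a map $\Phi$ of a rational box into itself can be evaluated at rational points in polynomial time and has a Lipschitz constant of polynomial bit length. Then, for $\eta>0$ given in binary, finding $x$ with $\|\Phi(x)-x\|\le\eta$ is in PPAD. All norms below are maximum norms.

**Theorem 4** *For arbitrary data in (GCP), finding a basic point no worse than a given feasible point is in* PPAD ∩ PLS.

*Proof* For $x\in K$, select in each constraint a piece attaining $g_i(x)$. Let the neighbour of $x$ be the least point of the corresponding $P_\rho$. A point equal to its neighbour is a vertex of $P_\rho$, hence basic. As in Theorem 3, this gives membership in PLS.

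*Relaxation.* Copy shared pieces so that the $R_i$ are disjoint, and clear denominators. Let $\ell_0$ be a positive multiple of $\langle c,x-x^0\rangle$ with integer coefficients. Take $\Delta,\varepsilon,\delta$ as in Lemma 2, all of polynomial length, and put

$$\tilde g_i=\min_{r\in R_i}(\ell_r-\varepsilon^r).$$

Let $B$ be the box defined by $\tilde g_i\le0$, $i=1,\dots,2n$, and let $\tau_0=\delta/(2n\Delta)$. Since $\tilde g_i(x^0)\le-\varepsilon^N\le-8\delta$, we have

$$\|y-x^0\|\le2\tau_0\quad\Rightarrow\quad\ell_0(y)\le\varepsilon\ \text{ and }\ \tilde g_i(y)<-\delta\ \ \forall i.\tag{8}$$

*An auxiliary map.* For $I\subset\{1,\dots,m\}$ let

$$W_I=\{y\in B\mid\tilde g_i(y)\ge-\delta\ \ \forall i\in I\}.$$

By concavity this is a polytope, with explicitly known inequalities. When it is nonempty, let $u_I$ be its lexicographically first vertex *maximizing* $\ell_0$. These are the subproblems of [2, 17]. We interpolate their solutions by the formula of the Lovász extension [11]. For $x\in B$ put

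$$\theta_i(x)=\min\{1,\max\{0,\ 2+2\tilde g_i(x)/\delta\}\},\qquad I_t(x)=\{i\mid\theta_i(x)>t\},$$

$$U(x)=\int_0^1u_{I_t(x)}\,dt.$$

This is well defined because $x\in W_{I_t(x)}$ for $0\le t<1$. The map $U$ has three properties.

(i) $\ell_0(U(x))\ge\ell_0(x)$, by the choice of $u_I$.

(ii) If $\tilde g_i(x)\ge-\delta/2$, then $\tilde g_i(U(x))\ge-\delta$. Indeed, $i\in I_t(x)$ for all $t<1$, and $\tilde g_i$ is concave.

(iii) $U(x)$ is a convex combination of at most $|I_0(x)|+1$ of the points $u_I$, since the sets $I_t(x)$ form a chain.

By (iii), $U$ can be evaluated in polynomial time. The sets $I_t(x)$ and $I_t(x')$ differ only for $t$ in a set of measure at most $\sum_i|\theta_i(x)-\theta_i(x')|$. So $U$ has a Lipschitz constant of polynomial length.

*A target point.* All the $u_I$ have polynomial size. We can therefore compute an integer $H$ of polynomial length such that any $n$ or fewer of them lie on a hyperplane

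$$\langle e,y-x^0\rangle=e_0,\qquad e\ne0,$$

with integer coefficients at most $H$ in absolute value. Put

$$\tau=\min\{\tau_0,1/(2H+1)\},\qquad\bar x=x^0+(\tau,\tau^2,\dots,\tau^n),\qquad\eta=\tau^n/(4nH).$$

In $-e_0+\sum_ke_k\tau^k$, the first nonzero term dominates, and the absolute value of the sum is at least $\tau^n/2$. Hence $\bar x$ is at distance at least $2\eta$ from each of these hyperplanes.

*The fixed point.* Let $\Phi(x)$ be the coordinatewise projection of $x+\bar x-U(x)$ onto $B$. Finding $x\in B$ with $\|\Phi(x)-x\|\le\eta$ is in PPAD. We show how any such $x$ gives the required point.

First, the projection does not act at $x$. Suppose that $x_k+\bar x_k-U_k(x)$ exceeds the upper bound on the $k$-th coordinate, and let $i$ be the index of that bound. Then $x_k$ is within $\eta$ of the bound, so $\tilde g_i(x)\ge-\Delta\eta\ge-\delta/2$. By (ii) and (8),

$$\tilde g_i(U(x))\ge-\delta>\tilde g_i(\bar x),$$

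that is, $U_k(x)>\bar x_k$. But then $x_k+\bar x_k-U_k(x)<x_k$, a contradiction. Lower bounds are treated in the same way. Thus $\|U(x)-\bar x\|\le\eta$.

It follows that (8) applies to $y=U(x)$. By (i) we get $\ell_0(x)\le\varepsilon$, and by (ii) we get $\tilde g_i(x)<0$ for all $i$. By (iii) and the choice of $\bar x$, we have $|I_0(x)|\ge n$.

*Rounding.* Choose $n$ indices in $I_0(x)$, and for each a piece attaining $\tilde g_i(x)$. These pieces satisfy $-\delta<\ell_r(x)-\varepsilon^r<0$. By Lemma 2 their gradients are independent. Let $x^*$ be their common zero.

Every constraint has a piece with $\ell_r(x)<\varepsilon$, and $\ell_0(x)\le\varepsilon$. So Lemma 2 gives $x^*\in K$ and $f(x^*)\le f(x^0)$. All pieces of the $n$ chosen constraints satisfy $\ell_r(x)>\varepsilon^r-\delta>0$, so they are nonnegative at $x^*$. These constraints are therefore active at $x^*$, which is a basic point. □

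**Corollary 2** *For generic data, finding a point that is both a corner and a DH-point, and is no worse than a given feasible point, reduces to a problem in* CLS.

*Proof* For generic data at most $n$ pieces vanish at any point, and different constraints have different pieces. So no point has more than $n$ active constraints, and a basic point is a DH-point. Each of its $n$ active constraints has exactly one vanishing piece, which is therefore critical. By Lemma 1 the point is a corner. Now apply Theorem 4 and the identity CLS = PPAD ∩ PLS [6]. □

Combining this with Theorems 1 and 3 gives:

**Corollary 3** *Finding a corner for simple data does not reduce in polynomial time to finding a corner for generic data, unless* PLS ⊂ PPAD. *Finding a DH-point for simple data does not reduce in polynomial time to finding a DH-point for generic data, unless* NP = coNP.

**Remark 2** One may relax the copies of a shared piece independently and so make the instances of Theorem 3 generic. This can create small steps in the boundary of $K$, and with them new corners. Their limits as the relaxation tends to zero are basic points of the original system, but need not be corners or DH-points.

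## 6 Conclusion

Unless P = NP, the theorems of Du–Hwang and Tuy have no polynomial-time counterpart, even when an optimal solution is given. For piecewise linear constraints, the three kinds of point differ in how they respond to general position. Extreme points remain NP-hard to find. DH-points remain NP-hard while pieces are shared, and finding a corner is then PLS-complete. Once sharing is excluded, a corner that is also a DH-point can be found by solving a problem in CLS.

One question is left open. Can a basic point of (GCP) be found in polynomial time from a feasible point, or is this problem CLS-complete?
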